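\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\dtv}{\operatorname{d_{TV}}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\tn}[1]{\|#1\|_{1}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
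\newcommand{\qf}[2]{\langle #1|#2|#1\rangle}

\title{Adversarially robust quantum state learning\\ from one Gaussian integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that copies of a rank-$r$ state in dimension $d$ are measured one at a time and non-adaptively, and that an adversary rewrites a $\gamma$-fraction of the outcomes. Aliakbarpour, Braverman, Chia and Liu proved that the best achievable error in trace distance is $\tilde\Theta(\gamma\sqrt r)$. Their upper bound, and a later and simpler one, both control high moments of the outcomes and then invoke a robust estimator.

We give a proof that needs neither step. One Gaussian integral yields, for every observable of Hilbert--Schmidt norm at most $1$, an explicit unbiased estimator with values in $[-4,4]$. Its plain average is therefore already robust. This gives error $O(\gamma\sqrt r)$ from $O(dr/\gamma^2)$ copies, with no logarithmic factors. The matching lower bound follows from Parseval's identity and a coupling. In a separate section, we obtain the same error and number of copies in polynomial time.
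\end{abstract}

\section{Introduction}

Quantum state tomography reconstructs an unknown state $\rho$ from a classical record of measurement outcomes. Most analyses trust that record. The usual linear estimator multiplies each outcome by about the dimension $d$, so a $\gamma$-fraction of false entries can move it by about $\gamma d$.

Aliakbarpour, Braverman, Chia and Liu~\cite{ABCL25} determined how much of this loss is necessary. For states of rank $r$, the answer is $\gamma\sqrt r$ up to a logarithmic factor. Their algorithm, and the later one of~\cite{ABC+25}, keep the linear statistic, prove that it is rarely large, and defend it against outliers. The work lies in these last two steps, which suggests the following question.
\begin{center}
\fbox{Is there a statistic of the same outcomes whose plain average is already robust?}
\end{center}
We write one down, and use it to give a short proof of the theorem of~\cite{ABCL25}.

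\subsection{Adversarial corruption model for single-copy tomography}

We use the model of~\cite{ABCL25}. An algorithm holds $n$ copies of a state $\rho$ on $\C^d$, where $d\ge2$, and knows that $\rho$ has rank at most $r$. It is \emph{non-adaptive}: it chooses one POVM per copy, possibly using a random seed, before seeing any outcome.

\begin{definition}[$\gamma$-corruption]
An adversary sees the POVMs and the outcomes $x_1,\dots,x_n$. It gives the algorithm any outcomes $y_1,\dots,y_n$ such that $y_i\ne x_i$ for at most $\gamma n$ indices $i$.
\end{definition}

The following tasks must be solved for every such state and every adversary.
\begin{description}
\item[Tomography.] Output $\hat\rho$ such that $\tn{\hat\rho-\rho}\le\eps$ with probability at least $0.99$.
\item[Testing.] For a known state $\rho_0$, accept if $\rho=\rho_0$ and reject if $\tn{\rho-\rho_0}>\eps$, in each case with probability at least $0.8$.
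\end{description}
Tomography with error $\eps/2$ solves testing with accuracy $\eps$: accept when $\tn{\hat\rho-\rho_0}\le\eps/2$. So the bounds below apply to both tasks, up to a factor of $2$.

\subsection{Results}

The first two theorems are the two halves of the main result of~\cite{ABCL25}.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $1\le r\le d$. There is a non-adaptive algorithm such that, under $\gamma$-corruption and for every $\delta\in(0,1)$, with probability at least $1-\delta$ its output satisfies
\[
\hs{\hat\rho-\rho}\le 32\gamma+O\left(\sqrt{\frac{dr+\log(1/\delta)}{n}}\right),
\qquad
\tn{\hat\rho-\rho}\le2\sqrt r\,\hs{\hat\rho-\rho}.
\]
In particular, $n=O(dr/\gamma^2)$ copies suffice for tomography with error $O(\gamma\sqrt r)$.
\end{theorem}

The case $r=d$ gives Hilbert--Schmidt error $O(\gamma)$ for arbitrary states. It thus covers the technical form of the upper bound in~\cite[Section 5.1]{ABCL25} as well.

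\begin{theorem}[Lower bound]\label{thm:lower}
Let $1\le r\le d$. There is a rank-$r$ state $\rho_0$ such that, for every $n$, non-adaptive testing under $\gamma$-corruption requires $\eps\ge\frac12\min\{1,\gamma\sqrt r\}$.
\end{theorem}

Beyond linear algebra and calculus, the two proofs use only Hoeffding's inequality, the volume bound for nets, and maximal coupling.

Neither theorem concerns running time. The algorithm for Theorem~\ref{thm:upper}, like that of~\cite{ABC+25}, uses a net of exponential size, and~\cite{ABC+25} leave efficient post-processing open. Our estimator and standard tools from low-rank recovery settle this too.

\begin{theorem}[Polynomial time]\label{thm:efficient}
There is a non-adaptive algorithm, with classical running time polynomial in $d$ and $n$, that under $\gamma$-corruption achieves $\hs{\hat\rho-\rho}=O(\gamma+\sqrt{dr/n})$ and $\tn{\hat\rho-\rho}\le2\sqrt r\,\hs{\hat\rho-\rho}$ with probability at least $0.99$.
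\end{theorem}

\subsection{Related work}

\paragraph{Robust quantum state learning}
The upper bound of~\cite{ABCL25} has error $\tilde O(\gamma\sqrt r)$ and uses $d^{O(\log(1/\gamma))}/\gamma^2$ copies. Its proof certifies hypercontractivity of the outcomes in the sum-of-squares system, transfers the certificate to samples, and rounds a pseudo-distribution.

The closest work, and the simplest earlier proof known to us, is by Aliakbarpour, Braverman, Chia, Lin, Liu, Oufkir and Shen~\cite[Corollary 1.5]{ABC+25}. It has error $\tilde O(\gamma\sqrt r)$ and uses $\tilde O(dr/\gamma^2)$ copies. It has three parts: a bound on all central moments of the outcomes (their Theorem 2.5), an analysis of the truncated mean under corruption (Theorem 2.4), and a covering argument (Lemma 2.7). We keep a covering argument, following their idea. The first two parts are replaced by Lemma~\ref{lem:estimator}.

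\paragraph{Distinguishing power of the uniform POVM}
By duality between $L^1$ and $L^\infty$, the \emph{existence} of bounded unbiased estimators is equivalent to the inequality $d\int|\qf v\Delta|\dd v\ge c\hs\Delta$ for Hermitian $\Delta$. That inequality is known from the fourth moment method~\cite{AE07,MWW09}; see~\cite[Proposition 4.1]{AL16}. We do not assume it, and it reappears as a consequence in~\eqref{eq:l1}.

The integral that we evaluate is a variant of the classical characteristic function of a Gaussian Hermitian form~\cite{Tur60}. On the sphere, it is a complex-parameter version of a moment identity for the angular Gaussian distribution~\cite{Tyl87}. What we have not seen before is its use as an explicit bounded estimator of quantum observables.

\paragraph{Classical estimation and low-rank recovery}
Choosing the model that best fits a family of bounded statistics is the minimum distance method, whose robustness is classical~\cite{Yat85,DL88}. Theorem~\ref{thm:efficient} borrows $\ell_1$ fitting over positive semidefinite matrices from phase retrieval and low-rank recovery~\cite{CL14,LSC17}. Its uniform bound for Gaussian rank-one measurements is of the kind proved in~\cite{CCG15,KRT17}. Random POVMs with few outcomes were studied by Aubrun and Lancien~\cite{AL16}.

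\paragraph{Lower bounds}
The coupling adversary is from~\cite{ABCL25}, with a classical precursor in~\cite{ASZ21}. We use it as in~\cite{ABC+25}, where the maximally mixed state is perturbed by one observable at a time. Averaging such perturbations over an operator basis is familiar from single-copy lower bounds for Pauli observables~\cite{CCHL21}. This choice avoids the random matrix estimates and the chi-square computation of~\cite{ABCL25}.

\section{Technical overview}

\subsection{Lower bound}
Perturb $\I/r$ along one random element of an orthogonal basis of unitary matrices. By Parseval's identity, no measurement operator correlates well with many of these elements. On average, a perturbation of size $\eps$ therefore changes the outcome distribution by only $O(\eps/\sqrt r)$. When this is below $\gamma$, the adversary can forge the change.

\subsection{Tomography algorithm}
As in~\cite{ABCL25,ABC+25}, we measure with the uniform POVM, whose outcome is a unit vector $v$. The usual unbiased estimator of $\Tr[\rho A]$ is $(d+1)\qf vA-\Tr A$, which can be of order $d$ when $\hs A=1$. We replace it by the imaginary part of
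\[
\frac{\det(\I-\ii A)}{(1-\ii\qf vA)^{d+1}}.
\]
The two agree to first order in $A$. But the denominator here has modulus at least $1$, and the numerator has modulus at most $\sqrt e$ when $\hs A\le1$. So the new statistic is bounded on every outcome, genuine or forged. Its mean is exactly $\Tr[\rho A(\I+A^2)^{-1}]$, and we choose $A$ to obtain the observable that we want. We then average, for each observable in a net, and output the state that fits the averages best.

\section{Preliminaries}

\subsection{Quantum states and POVMs}
A state is a positive semidefinite matrix of trace $1$. A POVM is a family $\{M_x\}$ of positive semidefinite matrices with sum $\I$. On the state $\rho$ it returns $x$ with probability $p_\rho(x)=\Tr[M_x\rho]$. For continuous outcomes, sums are read as integrals. We write $\tn\cdot$, $\hs\cdot$, $\|\cdot\|_{4}$ and $\op\cdot$ for the Schatten norms of order $1$, $2$, $4$ and $\infty$, and $\Delta_+$ for the positive part of a Hermitian matrix $\Delta$.

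\begin{fact}\label{fact:rank}
Let $\rho,\sigma$ be states with $\operatorname{rank}\rho\le r$, and let $\Delta=\rho-\sigma$. Then $\operatorname{rank}\Delta_+\le r$ and $\tn\Delta\le2\sqrt r\,\hs\Delta$.
\end{fact}
\begin{proof}
We have $\qf u\Delta\le0$ for $u\in\ker\rho$, so the range of $\Delta_+$ meets $\ker\rho$ only in $0$. This bounds the rank. Since $\Tr\Delta=0$, Cauchy--Schwarz gives $\tn\Delta=2\Tr\Delta_+\le2\sqrt r\,\hs{\Delta}$.
\end{proof}

\subsection{Haar measure and Gaussian vectors}
Let $\mathrm dv$ be the uniform probability measure on the unit sphere of $\C^d$. The \emph{uniform POVM} is $\{d\proj v\dd v\}$. Its outcome distribution $\cD(\rho)$ has density $d\qf v\rho$ with respect to $\mathrm dv$.

A standard complex Gaussian vector $g\in\C^d$ has density $\pi^{-d}e^{-\|g\|^2}$. Its coordinates are independent, have uniform phases, and each $|g_j|^2$ has density $e^{-s}$ on $s>0$. In polar coordinates $g=\sqrt s\,v$, where $v$ is uniform on the sphere and $s$ is independent of $v$, with density $s^{d-1}e^{-s}/(d-1)!$.

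\subsection{Probability and nets}
We use three textbook facts; see~\cite{Ver18} for the first two and~\cite{LP17} for the third.
\begin{description}
\item[Hoeffding's inequality.] The average of $n$ independent variables in $[-b,b]$ deviates from its mean by more than $t$ with probability at most $2e^{-nt^2/(2b^2)}$.
\item[Volume bound.] The unit ball of a $k$-dimensional real normed space contains an $\eta$-net of itself with at most $(1+2/\eta)^k$ points.
\item[Maximal coupling.] Any distributions $p,q$ have a coupling $(X,Y)$ with $\Pr[X\ne Y]=\dtv(p,q)$, where $\dtv(p,q)=\frac12\sum_x|p(x)-q(x)|$.
\end{description}

\section{Lower bound}

\subsection{Lower bound construction}

\begin{lemma}\label{lem:family}
Let $0<\alpha<1$. There are a rank-$r$ state $\rho_0$ and a finite family $\cF$ of rank-$r$ states such that $\tn{\sigma-\rho_0}\ge\alpha/2$ for all $\sigma\in\cF$ and, for every POVM and uniformly random $\sigma\in\cF$,
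\[
\E_{\sigma}\dtv(p_\sigma,p_{\rho_0})\le\frac{\alpha}{2\sqrt r}.
\]
\end{lemma}
\begin{proof}
For $r=1$, take two pure states with $\tn{\sigma-\rho_0}=\alpha$ and use $\dtv(p_\sigma,p_{\rho_0})\le\frac12\tn{\sigma-\rho_0}$.

For $r\ge2$, work in a fixed subspace $\C^r$, and compress the POVM to it. The $r^2$ unitaries $W:|j\rangle\mapsto e^{2\pi\ii bj/r}|j+a\rangle$, for $a,b\in\mathbb Z_r$, form an orthogonal basis of $\C^{r\times r}$. All but the identity are traceless. Multiply each $W\ne\I$ by a phase so that $\Tr[W^2]\ge0$, and put
\[
\rho_0=\frac{\I}{r},\qquad H_W=\frac{W+W^\dagger}{2},\qquad \sigma_W=\frac{\I+\alpha H_W}{r},\qquad \cF=(\sigma_W)_{W\ne\I}.
\]
Since $\op{H_W}\le1$, each $\sigma_W$ is a rank-$r$ state, and $\tn{H_W}\ge\Tr[H_W^2]\ge r/2$. Thus $\tn{\sigma_W-\rho_0}\ge\alpha/2$.

For $M\succeq0$ we have $\hs M\le\Tr M$, so Parseval's identity gives
\[
\E_W\Tr[MH_W]^2\le\E_W|\Tr[MW]|^2=\frac{r\hs M^2-(\Tr M)^2}{r^2-1}\le\frac{\hs M^2}{r}.
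\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:tv}
\E_W\dtv(p_{\sigma_W},p_{\rho_0})=\frac{\alpha}{2r}\sum_x\E_W|\Tr[M_xH_W]|\le\frac{\alpha}{2r\sqrt r}\sum_x\hs{M_x}.
\end{equation}
The last sum is at most $\sum_x\Tr M_x=r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose that a tester has accuracy $\eps<\frac12\min\{1,\gamma\sqrt r\}$. Apply Lemma~\ref{lem:family} with $2\eps<\alpha<\min\{1,\gamma\sqrt r\}$; the state $\rho_0$ can be taken to be the same for all $\alpha$. When the state is a random $\sigma\in\cF$ and nothing is corrupted, the tester accepts with probability at most $0.2$.

Now let the state be $\rho_0$. The adversary draws a random $\sigma\in\cF$. Independently for each $i$, it uses a maximal coupling to turn $x_i$ into an outcome $y_i$ distributed as the $i$th POVM applied to $\sigma$. The seed and $(y_1,\dots,y_n)$ then have exactly the joint law of the previous paragraph. The expected number of changes is at most $\alpha n/(2\sqrt r)\le\gamma n/2$. By Markov's inequality, there are more than $\gamma n$ changes with probability at most $1/2$. In that case the adversary reports the original outcomes, and otherwise it reports $y_1,\dots,y_n$.

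The tester therefore accepts $\rho_0$ with probability at most $0.2+0.5<0.8$, a contradiction.\qed

\begin{remark}
The refinement for restricted measurements in~\cite[Section 4]{ABCL25} also follows. Let $r=d$, and suppose that every allowed POVM has $\sum_x\hs{M_x}^2/\Tr M_x\le h$. This sum is the trace norm of the measurement information channel used there. Cauchy--Schwarz bounds the last sum in~\eqref{eq:tv} by $\sqrt{dh}$, and the same proof gives $\eps\ge\frac12\min\{1,\gamma d/\sqrt h\}$.
\end{remark}

\section{Robust tomography algorithm}

\subsection{A bounded unbiased estimator}

\begin{lemma}\label{lem:estimator}
Let $O$ be Hermitian with $\hs O\le1$. For unit vectors $v$, define
\[
f_O(v)=2\Imag\frac{\det(\I-\ii A)}{(1-\ii\qf vA)^{d+1}},
\qquad\text{where } A=O\bigl(\I+\sqrt{\I-O^2}\bigr)^{-1}.
\]
Then $|f_O(v)|\le4$ for every $v$, and $\E_{v\sim\cD(\rho)}f_O(v)=\Tr[\rho O]$ for every state $\rho$.
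\end{lemma}
\begin{proof}
Work in an eigenbasis of $O$, with eigenvalues $o_j$. The eigenvalues $a_j$ of $A$ are real and satisfy $|a_j|\le|o_j|$ and $2a_j/(1+a_j^2)=o_j$. We have $|1-\ii\qf vA|\ge1$ and
\[
|\det(\I-\ii A)|^2=\prod_j(1+a_j^2)\le e^{\hs O^2}\le e.
\]
Hence $|f_O(v)|\le2\sqrt e<4$.

For the mean, let $g$ be a standard complex Gaussian vector. We compute $J=\E\bigl[\qf g\rho\,e^{\ii\qf gA}\bigr]$ in two ways, each time using
\[
\int_0^\infty s^ke^{-s}e^{\ii as}\dd s=\frac{k!}{(1-\ii a)^{k+1}}\qquad(a\in\R).
\]
In polar coordinates, the case $k=d$ gives
\[
J=\int\frac{d\qf v\rho}{(1-\ii\qf vA)^{d+1}}\dd v=\E_{v\sim\cD(\rho)}\frac1{(1-\ii\qf vA)^{d+1}}.
\]
In Cartesian coordinates, $\qf gA=\sum_la_l|g_l|^2$ does not depend on the phases of the $g_l$, so the off-diagonal entries of $\rho$ contribute nothing. Independence and the cases $k=0,1$ give
\[
J=\sum_j\frac{\rho_{jj}}{(1-\ii a_j)^2}\prod_{l\ne j}\frac1{1-\ii a_l}
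=\frac1{\det(\I-\ii A)}\sum_j\frac{\rho_{jj}}{1-\ii a_j}.
\]
Multiply both expressions by $2\det(\I-\ii A)$ and take imaginary parts:
\[
\E_{v\sim\cD(\rho)}f_O(v)=\sum_j\rho_{jj}\frac{2a_j}{1+a_j^2}=\sum_j\rho_{jj}o_j=\Tr[\rho O].\qedhere
\]
\end{proof}

\subsection{A net of observables}

\begin{lemma}\label{lem:net}
There is a set $\cN$ of at most $21^{2dr}$ Hermitian matrices, each of Hilbert--Schmidt norm at most $1$, such that all states $\rho,\sigma$ of rank at most $r$ satisfy
\[
\hs{\rho-\sigma}\le2\max_{O\in\cN}|\Tr[(\rho-\sigma)O]|.
\]
\end{lemma}
\begin{proof}
Take a $\frac1{10}$-net of the unit ball of $(\C^{d\times r},\|\cdot\|_4)$ with at most $21^{2dr}$ points. Let $\cN$ consist of the matrices $CC^\dagger$ with $C$ in the net. Note that $\hs{CC^\dagger}=\|C\|_4^2\le1$.

Let $\Delta=\rho-\sigma\ne0$. After exchanging $\rho$ and $\sigma$ if necessary, $\hs{\Delta_+}\ge\hs\Delta/\sqrt2$. By Fact~\ref{fact:rank}, we can write $\Delta_+/\hs{\Delta_+}=BB^\dagger$ with $B\in\C^{d\times r}$ and $\|B\|_4=1$. Let $C$ be a net point nearest to $B$. H\"older's inequality gives $\hs{BB^\dagger-CC^\dagger}\le\|B-C\|_4(\|B\|_4+\|C\|_4)\le\frac15$. Therefore
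\[
\Tr[\Delta CC^\dagger]\ge\Tr[\Delta BB^\dagger]-\tfrac15\hs\Delta=\hs{\Delta_+}-\tfrac15\hs\Delta\ge\tfrac12\hs\Delta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

The algorithm does not need to know $\gamma$. The minimum in its last step exists by compactness.

\begin{algorithm}[H]
\caption{Robust tomography by plain averaging}
\begin{enumerate}
\item Apply the uniform POVM to each copy. Receive the corrupted unit vectors $y_1,\dots,y_n$.
\item Output a state $\hat\rho$ that minimizes, among states $\sigma$ of rank at most $r$,
\[
L(\sigma)=\max_{O\in\cN}\Bigl|\Tr[\sigma O]-\frac1n\sum_{i=1}^nf_O(y_i)\Bigr|.
\]
\end{enumerate}
\end{algorithm}

Let $x_1,\dots,x_n$ be the clean outcomes, and let $t=\sqrt{32\ln(2|\cN|/\delta)/n}$. By Lemma~\ref{lem:estimator}, Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
\[
\Bigl|\Tr[\rho O]-\frac1n\sum_{i=1}^nf_O(x_i)\Bigr|\le t\qquad\text{for all }O\in\cN.
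\]
Since $|f_O|\le4$, changing $\gamma n$ outcomes moves each average by at most $8\gamma$. So, whatever the adversary does, $L(\hat\rho)\le L(\rho)\le8\gamma+t$. By Lemma~\ref{lem:net} and the triangle inequality,
\[
\hs{\hat\rho-\rho}\le2\bigl(L(\hat\rho)+L(\rho)\bigr)\le32\gamma+4t.
\]
As $\ln|\cN|\le2dr\ln21$, this is the first claim. The second is Fact~\ref{fact:rank}.\qed

\section{Robust tomography in polynomial time}

The proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower} are complete, and this section only concerns Theorem~\ref{thm:efficient}. We use a POVM with $O(dr)$ outcomes, so that the whole histogram can be fitted by a convex program. Below, $K$ is a sufficiently large absolute integer constant, and $g,g_1,\dots,g_m$ now denote independent standard complex Gaussian \emph{vectors} in $\C^d$.

\begin{algorithm}[H]
\caption{Robust tomography by $\ell_1$ fitting}
\begin{enumerate}
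\item Let $m=Kdr$. Draw $g_1,\dots,g_m$ and set $S=\frac1m\sum_j\proj{g_j}$.
\item Apply to each copy the POVM with $M_j=\proj{g_j}/(m\op S)$ for $1\le j\le m$, and $M_0=\I-S/\op S$. Let $q_j$ be the fraction of reported outcomes that equal $j$.
\item Output a state $\hat\rho$ that minimizes $\ell(\sigma)=\sum_{j=1}^m|\Tr[M_j\sigma]-q_j|$ over all states, up to additive error $1/n$.
\end{enumerate}
\end{algorithm}

The last step is a semidefinite program over the set of states, and can be solved in time polynomial in $d$ and $n$. The analysis uses three more textbook facts, in which $\xi_1,\dots,\xi_m$ are independent uniform signs.
\begin{enumerate}
\item[(a)] \emph{Symmetrization and contraction}~\cite[Lemmas 26.2 and 26.9]{SB14}. For a separable class of real functions $\phi$ with integrable envelope,
\[
\E\sup_\phi\Bigl(\E|\phi(g)|-\frac1m\sum_j|\phi(g_j)|\Bigr)\le2\,\E\sup_\phi\frac1m\sum_j\xi_j\phi(g_j).
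\]
\item[(b)] \emph{Removing signs}~\cite[Lemma 6.4.2]{Ver18}. Independent mean-zero vectors $X_j$ in a normed space satisfy $\E\|\sum_j\xi_jX_j\|\le2\,\E\|\sum_jX_j\|$.
\item[(c)] \emph{Sample covariance}~\cite[Theorem 4.7.1, applied in $\R^{2d}$]{Ver18}. For $m\ge d$, we have $\E\op{S-\I}=O(\sqrt{d/m})$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
Let $\Delta\ne0$ be a difference of two states. Lemma~\ref{lem:estimator} with $O=\Delta/\hs\Delta$ gives
\begin{equation}\label{eq:l1}
\hs\Delta=d\int f_O(v)\qf v\Delta\dd v\le4d\int|\qf v\Delta|\dd v=4\,\E|\qf g\Delta|.
\end{equation}
To pass to the sample, define
\[
Z=\sup_{X=X^\dagger,\ \tn X\le1}\Bigl(\E|\qf gX|-\frac1m\sum_j|\qf{g_j}X|\Bigr)\ge0.
\]
Apply (a) with the duality of the trace and operator norms, then (b) with $X_j=\proj{g_j}-\I$, and then (c):
\[
\E Z\le2\,\E\Bigl\|\frac1m\sum_j\xi_j\proj{g_j}\Bigr\|_{\mathrm{op}}\le4\,\E\op{S-\I}+\frac2{\sqrt m}=O\Bigl(\frac1{\sqrt{Kr}}\Bigr).
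\]
For $K$ large, Markov's inequality shows that $Z\le1/(16\sqrt r)$ and $\op S\le2$ with probability at least $0.995$. On this event, \eqref{eq:l1} and Fact~\ref{fact:rank} give, for every state $\sigma$ and $\Delta=\rho-\sigma$,
\begin{equation}\label{eq:embed}
\sum_{j=1}^m|\Tr[M_j\Delta]|\ge\frac1{2m}\sum_{j=1}^m|\qf{g_j}\Delta|\ge\frac12\Bigl(\frac{\hs\Delta}4-Z\tn\Delta\Bigr)\ge\frac{\hs\Delta}{16}.
\end{equation}

Now fix the POVM. Let $p_j=\Tr[M_j\rho]$, and let $\hat p_j$ be the frequency of $j$ among the clean outcomes. Then $\E\sum_{j=1}^m|\hat p_j-p_j|\le\sum_{j=1}^m\sqrt{p_j/n}\le\sqrt{m/n}$. Corruption moves the histogram by at most $2\gamma$ in $\ell_1$. By Markov's inequality, $\ell(\rho)\le2\gamma+200\sqrt{m/n}$ with probability at least $0.995$. When both events hold, \eqref{eq:embed} with $\sigma=\hat\rho$ yields
\[
\hs{\hat\rho-\rho}\le16\bigl(\ell(\hat\rho)+\ell(\rho)\bigr)\le32\,\ell(\rho)+\frac{16}n\le64\gamma+O\bigl(\sqrt{dr/n}\bigr).
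\]
The trace norm bound is again Fact~\ref{fact:rank}, which does not restrict the rank of $\hat\rho$.
\end{proof}

\end{document}
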